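# On the Two Elliptic Branches of the σ₂-Equation in H²

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks whether an $H^2$ solution of $\sigma_2(D^2u)=f$ can use both elliptic branches, $\Delta u>0$ and $\Delta u<0$, in one connected domain. The question comes from least-squares solvers, which discard one branch at every point.

In every dimension $n\ge2$ the answer is no, provided that $f>0$ a.e. and $1/f$ is locally integrable. The integrability exponent cannot be lowered. This extends a planar theorem of Šverák. Combined with the interior estimate of Li and Wu, it shows that every $H^2$ function satisfying $\sigma_2(D^2u)=1$ a.e. is smooth.

We also describe what happens for more degenerate $f$. If $f\ge0$, a solution is locally the difference of two 2-convex functions whose Hessians live on disjoint sets. A smooth hypersurface can locally separate the branches of a solution with $f>0$ a.e. if and only if it is minimal.

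## 1 Introduction

### 1.1 Generalities

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and connected. We study functions $u\in H^2_{\rm loc}(\Omega)$ such that

$$\sigma_2(D^2u)=\tfrac12\left[(\Delta u)^2-|D^2u|^2\right]=f\quad\text{a.e. in }\Omega. \tag{1.1}$$

Here $A:B=\operatorname{tr}(A^TB)$ and $|A|^2=A:A$. The linearization of (1.1) has the coefficient matrix

$$T=\Delta u\,I-D^2u .$$

Where $f>0$ we have $|D^2u|<|\Delta u|$, so $T$ is definite and has the sign of $\Delta u$. The two signs are the two *branches* of the equation. We call $u$ *2-convex* if $\Delta u\ge|D^2u|$ a.e.

Sorensen and Glowinski [13] treat the Dirichlet problem for (1.1), with $n=3$, by least squares in $H^2$. They observe that ellipticity only requires $T$ to be definite at almost every point. They then prescribe the positive sign everywhere (their condition (1.6)), and remark that this shrinks the feasible set.

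A $C^2$ solution with $f>0$ cannot change branch. The Hessian of an $H^2$ solution is only measurable, however, and the larger feasible set permits any measurable choice of sign. So it is not clear which solutions the restriction removes.

**Problem Branch.** *Let $u\in H^2_{\rm loc}(\Omega)$ satisfy (1.1) with $f\ge0$. Can the sets $\{\Delta u>0\}$ and $\{\Delta u<0\}$ both have positive measure? If so, how can they be arranged?*

### 1.2 On earlier work

For $n=2$, (1.1) is the Monge-Ampère equation. Šverák [14] proved that an $H^2$ solution with $f\ge c>0$ is locally convex throughout $\Omega$ or locally concave throughout $\Omega$. The proof, reproduced in [5], rests on the topology of planar mappings with integrable distortion [4]. The example $x_1|x_1|e^{x_2^2/2}$ shows that $f>0$ a.e. is not enough (see [5] and [3, Remark 1.2]).

In higher dimensions, Guerra and Tione [3] proved that the index of $D^2u$ is constant when $\nabla u$ is quasiregular. This does not apply to (1.1) for $n\ge3$, where $D^2u$ may be singular and $\nabla u$ need be neither open nor discrete. Faraco and Zhong [2] proved that $\sigma_2$, set equal to zero outside the positive branch, is quasiconvex on symmetric matrices. That is an inequality for compactly supported perturbations of quadratic polynomials, rather than a local statement about solutions.

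The regularity theory of (1.1), including the recent estimate of Li and Wu [6], starts from solutions on a single branch. We know of no earlier answer to Problem Branch for $n\ge3$, even when $f=1$ and $D^2u$ is bounded.

Our tools are classical. They are the Cordes–Campanato method and the Miranda–Talenti inequality [7, 11], the fact that $\operatorname{div}T=0$, and Reilly's boundary identity [9]. Minimal hypersurfaces were linked to the $\sigma_2$-equation by Mooney [8], in a study of strict 2-convexity on one branch.

### 1.3 Solution of Problem Branch

We prove the following.

1. If $f\ge0$ a.e., then $1_{\{\Delta u>0\}}D^2u$ is itself locally a Hessian (Theorem 2.6).

2. If $f>0$ a.e., only one branch occurs under either of these conditions (Theorem 2.7):

   **(A)** $|D^2u|^2/f\in L^1_{\rm loc}$;

   **(B)** $D^2u\in L^p_{\rm loc}$ and $f^{-1/2}\in L^{p'}_{\rm loc}$, where $2\le p\le\infty$ and $1/p+1/p'=1$.

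3. If $f>0$ a.e., the set where the branches meet is minimal in the barrier sense. Every smooth minimal hypersurface occurs locally as such a set (Theorems 3.1 and 3.2).

For $p=2$, condition (B) says only that $1/f\in L^1_{\rm loc}$. Neither the exponent $1$ in (A) nor the exponent $p'$ in (B) can be lowered (Section 3). The planar case of (A) belongs to the theory in [4, 14]. Condition (B) appears to be new even in the plane. Section 4 gives the consequences for the Dirichlet problem and for regularity.

## 2 Formulation and Analysis of a Linear Problem for Problem Branch

The statements are local. After a translation and a quadratic rescaling, we may work in the unit ball $B$, with $\bar B\subset\Omega$. Integrals are over $B$ unless indicated, and $\|\cdot\|$ is the $L^2(B)$ norm. Put $V=H^2(B)\cap H^1_0(B)$ and $q(A)=(\operatorname{tr}A)^2-|A|^2$. We begin with two integration formulas.

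**Lemma 2.1** *For $w\in V$,*

$$\|D^2w\|\le\|\Delta w\|,\qquad 2\|\nabla w\|^2\le\int(2-|x|^2)\,q(D^2w). \tag{2.1}$$

**Proof:** By density we may take $w\in C^\infty(\bar B)$ with $w=0$ on $\partial B$. Let $S=\nabla w\otimes\nabla w-|\nabla w|^2I$. Then

$$\operatorname{div}S=\Delta w\,\nabla w-D^2w\,\nabla w,\qquad \operatorname{div}\operatorname{div}S=q(D^2w).$$

On $\partial B$ we have $\nabla w=w_\nu\nu$. Hence $S\nu=0$ and $\nu\cdot\operatorname{div}S=w_\nu(\Delta w-w_{\nu\nu})=(n-1)w_\nu^2$. For smooth $\eta$, two integrations by parts give

$$\int\eta\,q(D^2w)=(n-1)\int_{\partial B}\eta\,w_\nu^2+\int D^2\eta:S .$$

Take $\eta=1$, and then $\eta=2-|x|^2$, for which $D^2\eta:S=2(n-1)|\nabla w|^2$. ■

**Lemma 2.2** *Let $M$ be a symmetric matrix field in $L^2(B)$ with $\operatorname{div}M=0$. For $v,w\in V\cap L^\infty$,*

$$\int v\,M:D^2w=-\int M\nabla v\cdot\nabla w=\int w\,M:D^2v .$$

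**Proof:** The Gagliardo–Nirenberg inequality gives $v,w\in W^{1,4}_0(B)$. Approximate $v$ in $W^{1,4}$ and a.e. by uniformly bounded Lipschitz functions $v_j$ of compact support. Then $v_j\nabla w\to v\nabla w$ in $H^1$, so $v\nabla w\in H^1_0$. Testing $\operatorname{div}M=0$ with this field gives the first equality. The second follows by symmetry. ■

From now on $u$ satisfies (1.1) with $f\ge0$ a.e. Thus $|D^2u|\le|\Delta u|$. Define

$$E=\{x\in B:\Delta u>0\},\qquad F=B\setminus E,\qquad t=|\Delta u|.$$

Let $N=D^2u/\Delta u$ where $t>0$, and $N=I/n$ elsewhere. Put $\kappa=1-|N|^2$. Then

$$D^2u=\Delta u\,N,\qquad \operatorname{tr}N=1,\qquad |N|\le1,\qquad 2f=t^2\kappa .$$

For $0<\varepsilon<1$ set

$$L_\varepsilon w=\Delta w-(1-\varepsilon)N:D^2w,\qquad \kappa_\varepsilon=\max(\kappa,\varepsilon).$$

This operator is related to the linearized equation by

$$T:D^2w=\Delta u\;L_\varepsilon w-\varepsilon\,D^2u:D^2w . \tag{2.2}$$

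The proof plays the two sides of (2.2) against each other. The left side is a symmetric operator, by Lemma 2.2. The operator $L_\varepsilon$ obeys the maximum principle, whatever the sign of $\Delta u$.

**Lemma 2.3** *The map $L_\varepsilon:V\to L^2(B)$ is bijective. If $w\in V$ and $L_\varepsilon w=h$, then:*

*(i) $h\le0$ implies $w\ge0$, and $\|w\|_\infty\le\|h\|_\infty$;*

*(ii) $\displaystyle\|\nabla w\|^2+\int\kappa_\varepsilon|D^2w|^2\le8\int h^2/\kappa_\varepsilon$.*

*Moreover:*

*(iii) if $L_\varepsilon w_\varepsilon=h_\varepsilon$, where $h_\varepsilon$ is bounded in $L^\infty$ and converges in $L^2$ as $\varepsilon\to0$, then $\varepsilon\|D^2w_\varepsilon\|\to0$.*

**Proof:** By (2.1), $\|(1-\varepsilon)N:D^2w\|\le(1-\varepsilon)\|\Delta w\|$. Since $\Delta:V\to L^2$ is bijective, a Neumann series inverts $L_\varepsilon$. The same bound gives

$$\varepsilon\|\Delta w\|^2\le\int h\,\Delta w,\qquad\text{hence}\qquad \varepsilon\|\Delta w\|\le\|h\|. \tag{2.3}$$

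Only $|N|\le1$ has been used so far.

(i) Let $h\le0$. Extend $N$ and $h$ by zero and mollify them, obtaining $N^j$ and $h^j$ with $|N^j|\le1$ and $h^j\le0$. The corresponding problem has smooth coefficients, bounded below by $\varepsilon I$. Its solution $w^j$ is therefore classical and nonnegative. Applying (2.3) to that problem gives

$$\varepsilon\|\Delta(w^j-w)\|\le\|h^j-h\|+\|(N^j-N):D^2w\|\to0 .$$

Thus $w\ge0$. The uniform bound follows by comparison with $\pm\|h\|_\infty(1-|x|^2)/2$, because $L_\varepsilon[(1-|x|^2)/2]=1-\varepsilon-n\le-1$.

(ii) We have $(1-\varepsilon)^2|N|^2\le1-\kappa_\varepsilon$, so

$$|\Delta w|\le|h|+(1-\kappa_\varepsilon/2)|D^2w| .$$

The right side is a convex combination of $2|h|/\kappa_\varepsilon$ and $|D^2w|$. Squaring gives

$$q(D^2w)\le 2h^2/\kappa_\varepsilon-\tfrac12\kappa_\varepsilon|D^2w|^2 .$$

Insert this in the second inequality of (2.1), and use $1\le2-|x|^2\le2$.

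(iii) Put $z_\varepsilon=\varepsilon w_\varepsilon$. By (2.3), $z_\varepsilon$ is bounded in $V$ and $\|\Delta z_\varepsilon\|^2\le\int h_\varepsilon\Delta z_\varepsilon$. By (i), $z_\varepsilon\to0$ uniformly, so $\Delta z_\varepsilon\to0$ weakly in $L^2$. Since $h_\varepsilon$ converges strongly, $\|\Delta z_\varepsilon\|\to0$. Now use (2.1). ■

Given $\varphi\in C_c^\infty(B)$, define $\varphi_E,\varphi_F\in V$ by

$$L_\varepsilon\varphi_E=1_E\,L_\varepsilon\varphi,\qquad L_\varepsilon\varphi_F=1_F\,L_\varepsilon\varphi . \tag{2.4}$$

These functions depend on $\varepsilon$, and $\varphi_E+\varphi_F=\varphi$. By Lemma 2.3 they are uniformly bounded, and $\varepsilon\|D^2\varphi_E\|+\varepsilon\|D^2\varphi_F\|\to0$. Below, $C$ never depends on $\varepsilon$.

The next lemma is the main step. It says that a source placed on one branch has, in the limit, no effect on the other.

**Lemma 2.4** *As $\varepsilon\to0$,*

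$$\int t\,|\varphi_E-1_E\varphi|\to0 . \tag{2.5}$$

*Furthermore, $\operatorname{div}(1_ET)=\operatorname{div}(1_FT)=0$ in $B$.*

**Proof:** Let $w_E,w_F\in V$ solve $L_\varepsilon w_E=-1_E$ and $L_\varepsilon w_F=-1_F$. Both take values in $[0,1]$. Since $\operatorname{div}T=0$, Lemma 2.2 gives

$$\int w_F\,T:D^2w_E=\int w_E\,T:D^2w_F .$$

By (2.2) and Lemma 2.3(iii), the left side is $-\int_Et\,w_F+o(1)$. The right side is $+\int_Ft\,w_E+o(1)$, because $\Delta u=-t$ on $F$. Both integrals are nonnegative, so

$$\int_Et\,w_F+\int_Ft\,w_E\to0 .$$

The maximum principle gives $|\varphi_E|\le Cw_E$ and $|\varphi_F|\le Cw_F$. Also, $\varphi_E-1_E\varphi$ equals $-\varphi_F$ on $E$ and $\varphi_E$ on $F$. This proves (2.5).

Next let $\psi\in C_c^\infty(B)$. Lemma 2.2 gives $\int\psi\,T:D^2\varphi_E=\int\varphi_E\,T:D^2\psi$. By (2.2) and (2.4), $T:D^2\varphi_E\to1_E\,T:D^2\varphi$ in $L^1$. On the right we use (2.5) and $|T|\le Ct$. In the limit,

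$$\int_E\psi\,T:D^2\varphi=\int_E\varphi\,T:D^2\psi .$$

Choose $\varphi$ to agree with an affine function $\ell$ near the support of $\psi$. Then $\int_E\ell\,T:D^2\psi=0$ for every such $\ell$ and $\psi$. Consequently

$$2\int_E(T\nabla\psi)_i=\int_ET:D^2(x_i\psi)-\int_Ex_i\,T:D^2\psi=0 .$$

Thus $\operatorname{div}(1_ET)=0$. Subtracting this from $\operatorname{div}T=0$ gives the statement for $F$. ■

Now fix $\varphi$ with $\varphi=1$ on $B'=\{|x|<1/2\}$, and write $\chi_\varepsilon=\varphi_E$. By (2.5), $\chi_\varepsilon$ approximates $1_E$ on $B'$. We measure its gradient with the positive semidefinite matrix

$$a=t(I-N)=(1_E-1_F)\,T .$$

**Lemma 2.5** *As $\varepsilon\to0$,*

$$\int_{B'}a\nabla\chi_\varepsilon\cdot\nabla\chi_\varepsilon\le C\varepsilon\int t\left(|D^2\varphi_E|+|D^2\varphi_F|\right)\to0 . \tag{2.6}$$

**Proof:** By Lemma 2.4, we may apply Lemma 2.2 with $M=1_FT$. Since $L_\varepsilon\varphi_E=0$ on $F$, (2.2) gives

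$$\int_Fa\nabla\varphi_E\cdot\nabla\varphi_E=\int_F\varphi_E\,T:D^2\varphi_E=-\varepsilon\int_F\varphi_E\,D^2u:D^2\varphi_E\le C\varepsilon\int t\,|D^2\varphi_E| .$$

In the same way, $\int_Ea\nabla\varphi_F\cdot\nabla\varphi_F\le C\varepsilon\int t\,|D^2\varphi_F|$. On $B'$ we have $\nabla\chi_\varepsilon=\nabla\varphi_E=-\nabla\varphi_F$, so adding the two bounds proves the inequality. The limit follows from $t\in L^2$ and Lemma 2.3(iii). ■

This is enough to separate the two branches.

**Theorem 2.6** *Let $u\in H^2_{\rm loc}(\Omega)$ satisfy $\sigma_2(D^2u)\ge0$ a.e. On every ball compactly contained in $\Omega$ there are 2-convex functions $u_+,u_-\in H^2$ such that*

$$u=u_+-u_-,\qquad D^2u_+=1_{\{\Delta u>0\}}D^2u,\qquad D^2u_-=-1_{\{\Delta u<0\}}D^2u .$$

**Proof:** The eigenvalues of $N$ lie in $[-1,1]$, so $I-N^2\le2(I-N)$. Hence, for $\xi\in\mathbb R^n$,

$$\sum_{i,j,k}(N_{ij}\xi_k-N_{ik}\xi_j)^2=2\left(|N|^2|\xi|^2-|N\xi|^2\right)\le4\,(I-N)\xi\cdot\xi .$$

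In the sense of distributions,

$$\partial_k(\chi_\varepsilon u_{ij})-\partial_j(\chi_\varepsilon u_{ik})=u_{ij}\,\partial_k\chi_\varepsilon-u_{ik}\,\partial_j\chi_\varepsilon .$$

The right side is bounded in absolute value by $2t^{1/2}(a\nabla\chi_\varepsilon\cdot\nabla\chi_\varepsilon)^{1/2}$. It tends to zero in $L^1(B')$ by (2.6). By (2.5), $\chi_\varepsilon D^2u\to1_ED^2u$ in $L^1(B')$.

The rows of $1_{\{\Delta u>0\}}D^2u$ are therefore curl-free in $B'$, and hence in all of $\Omega$. On a ball, this field is the gradient of an $H^1$ vector field. Since it is symmetric, that vector field is the gradient of some $u_+\in H^2$.

Put $u_-=u_+-u$, and recall that $D^2u=0$ a.e. where $\Delta u=0$. The Hessians of $u_+$ and $u_-$ are then as stated, and both functions are 2-convex. ■

**Comment:** The hypothesis cannot be relaxed to $\sigma_2(D^2u)\ge-\delta|D^2u|^2$ with $0<\delta<1$. The function $x_n|x_n|+\delta x_1^2$ satisfies this inequality but has no such splitting. Note also that $u_+$ and $u_-$ are convex if $D^2u$ is semidefinite a.e., with either sign at each point.

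We now show that, unless $f$ is very degenerate, one of the two pieces is affine.

**Theorem 2.7** *Let $u\in H^2_{\rm loc}(\Omega)$ satisfy (1.1) with $f>0$ a.e., and assume (A) or (B). Then $\Delta u>0$ a.e. in $\Omega$, or $\Delta u<0$ a.e. in $\Omega$.*

**Proof:** Since $\Omega$ is connected, it suffices to show that $1_E$ is a.e. constant in $B'$. We have $t>0$ a.e., and $\chi_\varepsilon$ is uniformly bounded. So (2.5) implies $\chi_\varepsilon\to1_E$ in $L^1(B')$. Lemma 2.3(ii) gives

$$\|\nabla\chi_\varepsilon\|^2+\int\kappa_\varepsilon\left(|D^2\varphi_E|^2+|D^2\varphi_F|^2\right)\le C\int\kappa_\varepsilon^{-1}. \tag{2.7}$$

Under (A), $\kappa^{-1}=t^2/(2f)$ is integrable. Then $\chi_\varepsilon$ is bounded in $H^1$, so $1_E\in H^1(B')$, and $1_E$ is constant.

Assume (B), and put

$$\gamma=\frac1{2p'},\qquad\theta=\frac12-\frac1p,\qquad\beta=\frac1{1+2\gamma},\qquad\delta=\varepsilon^{\gamma+1/2}.$$

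We shall prove that $\int_{B'}|\nabla\chi_\varepsilon|\to0$. By Hölder's inequality,

$$\kappa^{-1/2}=\frac{t}{\sqrt{2f}}\in L^1,\qquad (t\kappa)^{-1}=\frac t{2f}\in L^\beta,\qquad t^2\kappa^{-\theta}\in L^1 . \tag{2.8}$$

The second inclusion uses $1/\beta=1/p+2/p'$. The third uses the first, together with $2/p+2\theta=1$.

The functions $\varepsilon^{1/2}\kappa_\varepsilon^{-1}$ are dominated by $\kappa^{-1/2}$ and tend to zero a.e. Also $\kappa_\varepsilon\ge\varepsilon^{1-\theta}\kappa^\theta$. Hence

$$\int\kappa_\varepsilon^{-1}=o(\varepsilon^{-1/2}),\qquad\int t^2\kappa_\varepsilon^{-1}\le C\varepsilon^{-1/2-1/p}.$$

By (2.7) and the Cauchy–Schwarz inequality, the right side of (2.6) is at most

$$C\varepsilon\left(\int t^2\kappa_\varepsilon^{-1}\right)^{1/2}\left(\int\kappa_\varepsilon^{-1}\right)^{1/2}=o\left(\varepsilon^{1/2-1/(2p)}\right)=o(\varepsilon^\gamma).$$

Inequality (2.7) also gives $\delta\|\nabla\chi_\varepsilon\|^2=o(\varepsilon^\gamma)$. Since $a\ge t(1-|N|)I\ge\frac12t\kappa I$, we obtain

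$$\int_{B'}(t\kappa+\delta)\,|\nabla\chi_\varepsilon|^2=o(\varepsilon^\gamma).$$

On the other hand, $t\kappa+\delta\ge(t\kappa)^\beta\delta^{1-\beta}=(t\kappa)^\beta\varepsilon^\gamma$. By (2.8),

$$\int(t\kappa+\delta)^{-1}\le C\varepsilon^{-\gamma}.$$

The product of these last two integrals bounds $\left(\int_{B'}|\nabla\chi_\varepsilon|\right)^2$, which therefore tends to zero. Thus $\nabla1_E=0$ in $B'$. ■

## 3 Geometric Results and Examples

Suppose now only that $f>0$ a.e. Let $K_\pm$ be the support in $\Omega$ of the measure $1_{\{\pm\Delta u>0\}}\,dx$. These two relatively closed sets cover $\Omega$. Their intersection

$$\Sigma_u=K_+\cap K_-$$

is nonempty exactly when both branches occur. For $\rho\in C^2$ define

$$\mathcal H(\rho)=\Delta\rho\,|\nabla\rho|^2-D^2\rho\,\nabla\rho\cdot\nabla\rho .$$

Where $\nabla\rho\ne0$, this is $|\nabla\rho|^3$ times the mean curvature $\operatorname{div}(\nabla\rho/|\nabla\rho|)$ of the level set. For all scalars $\lambda,\mu$,

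$$q(\lambda D^2\rho+\mu\nabla\rho\otimes\nabla\rho)=\lambda^2q(D^2\rho)+2\lambda\mu\,\mathcal H(\rho). \tag{3.1}$$

The next result says that $\Sigma_u$ is minimal in the barrier sense (compare [16]).

**Theorem 3.1** *Let $u\in H^2_{\rm loc}(\Omega)$ satisfy $\sigma_2(D^2u)>0$ a.e. If $\rho$ is $C^2$ near $x_0\in\Sigma_u$ and $\rho|_{\Sigma_u}$ has a local maximum at $x_0$, then $\mathcal H(\rho)(x_0)\le0$. In particular, $\Sigma_u$ has zero mean curvature wherever it is a $C^2$ hypersurface.*

**Proof:** Take $x_0=0$ and $\rho(0)=0$, and suppose that $\mathcal H(\rho)(0)>0$. Then $\nabla\rho(0)\ne0$. So there is a neighborhood $W$ of $0$ for which $W\cap\{\rho>0\}$ is connected and does not meet $\Sigma_u$. This connected set must miss one of $K_\pm$. Changing the sign of $u$ if necessary, we have $\rho\le0$ on $K_+\cap W$.

Replace $\rho$ by $\rho-|x|^4$. Choose a ball $B_R\Subset W$ on whose closure $\mathcal H(\rho)>0$. Now $\rho\le-|x|^4$ on $K_+\cap B_R$. For $0<\delta<(R/2)^4$ put

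$$\psi=\max(\rho+\delta,0)^3 .$$

This function vanishes near every point of $K_+\cap B_R$ outside $B_{R/2}$. Multiplying it by a cutoff equal to $1$ on $B_{R/2}$ therefore does not change its Hessian on $K_+\cap B_R$. Lemma 2.4 gives

$$\int_{B_R\cap\{\Delta u>0\}}T:D^2\psi=0 . \tag{3.2}$$

At a point of $K_+\cap B_R$ where $\psi>0$, the number $s=\rho+\delta$ lies in $(0,\delta]$, and

$$D^2\psi=3sX,\qquad X=sD^2\rho+2\nabla\rho\otimes\nabla\rho .$$

By (3.1), $q(X)=s^2q(D^2\rho)+4s\,\mathcal H(\rho)$. For small $\delta$, both $q(X)$ and $\operatorname{tr}X$ are positive, so $\operatorname{tr}X>|X|$. Where $\Delta u>0$, it follows that $T:X=\Delta u\,(\operatorname{tr}X-N:X)>0$.

The integrand in (3.2) is thus nonnegative. It is positive on a set of positive measure, because $0\in K_+$. This is a contradiction.

For the last assertion, apply the first to a local defining function of $\Sigma_u$ and to its negative. ■

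The converse construction generalizes the planar example quoted in Section 1.2.

**Theorem 3.2** *Let $\Sigma$ be a smooth minimal hypersurface through $0$, with signed distance $d$, and let $\alpha>3/2$. Near $0$ there is $u\in H^2$ such that, off $\Sigma$,*

$$\operatorname{sgn}\Delta u=\operatorname{sgn}d,\qquad |D^2u|\le C|d|^{\alpha-2},\qquad C^{-1}|d|^{2\alpha-2}\le\sigma_2(D^2u)\le C|d|^{2\alpha-2}.$$

*For $\alpha=3$ the function $u$ is smooth.*

**Proof:** Assume $\nabla d(0)=e_n$, and let $\rho=d\,(1+\Lambda|x|^2/2)$ with $\Lambda>0$. Minimality gives $\mathcal H(\rho)=0$ on $\Sigma$. Hence $\mathcal H(\rho)=m\rho$ with $m$ smooth near $0$.

The Taylor expansion of $\rho-d$ begins with the cubic $\Lambda x_n|x|^2/2$. So $D^2\rho(0)$ does not depend on $\Lambda$, and

$$\mathcal H(\rho)-\mathcal H(d)=\sum_{i<n}\partial_{ii}\left(\tfrac12\Lambda x_n|x|^2\right)+O(|x|^2)=(n-1)\Lambda x_n+O(|x|^2).$$

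Thus $m(0)=\partial_n\mathcal H(d)(0)+(n-1)\Lambda$. Fix $\Lambda$ so large that $q(D^2\rho)+2(\alpha-1)m>0$ near $0$.

Set $u=\alpha^{-1}|\rho|^{\alpha-1}\rho$. This is a $C^1$ function with

$$D^2u=|\rho|^{\alpha-1}D^2\rho+(\alpha-1)\operatorname{sgn}(\rho)\,|\rho|^{\alpha-2}\,\nabla\rho\otimes\nabla\rho .$$

By (3.1),

$$2\sigma_2(D^2u)=|\rho|^{2\alpha-2}\left[q(D^2\rho)+2(\alpha-1)m\right].$$

All the assertions follow in a small neighborhood of $0$. ■

**The exponent in (B) is optimal:** Let $2\le p\le\infty$ and $0<r<p'$. Choose $\alpha$ with $1/p'<\alpha-1<1/r$. The function in Theorem 3.2 uses both branches, belongs to $W^{2,p}$, and has $f^{-1/2}\in L^r$. For $p=2$, this shows that $1/f\in L^s$ is insufficient for every $s<1$.

**The exponent in (A) is optimal:** Work in $\{|x|<1/2\}$. For $i\ge3$ let

$$\epsilon_i=2^{-i^2},\qquad Q_i=x_n-2^{-i}(1-|x|^2),\qquad G_i(s)=\int_0^s\min\left(\max(\tau,0),\epsilon_i\right)d\tau .$$

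The function $v=\sum_{i\ge3}G_i(Q_i)$ vanishes for $x_n\le0$. With $Z_i=\{0<Q_i<\epsilon_i\}$, we have

$$D^2v=bI+\sum_i1_{Z_i}\nabla Q_i\otimes\nabla Q_i,\qquad b=\sum_i2^{1-i}G_i'(Q_i).$$

Here $b>0$ for $x_n>0$. Since $|\nabla Q_i-e_n|\le1/8$, we also have $|Z_i|\le C\epsilon_i$.

On $Z_i$, $Q_{i+1}>\frac34\,2^{-i-1}>\epsilon_{i+1}$. Thus the layers $Z_i$ are disjoint, $v\in W^{2,\infty}$, and $b\ge2^{-i}\epsilon_{i+1}$ on $Z_i$. There $\sigma_2(D^2v)\ge b/2$, so

$$|D^2v|^2/\sigma_2(D^2v)\le C\,2^{\,i+(i+1)^2}\quad\text{on }Z_i .$$

On the rest of $\{x_n>0\}$ this ratio is constant. It therefore belongs to $L^r(\{x_n>0\})$ for every $r<1$.

The function $u(x)=v(x)-v(-x)$ uses both branches. It has a bounded Hessian, $f>0$ a.e., and $|D^2u|^2/f\in L^r$ for every $r<1$.

## 4 Consequences for the Dirichlet Problem and for Regularity

We return to the restriction made in [13].

**Corollary 4.1** *Let $\Omega$ be bounded and convex, let $g\in H^2(\Omega)$, and let $f>0$ a.e. with $1/f\in L^1_{\rm loc}(\Omega)$. Then (1.1) has at most two solutions $u\in H^2(\Omega)$ with $u=g$ on $\partial\Omega$. Each lies on a single branch, and each branch contains at most one.*

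**Proof:** By Theorem 2.7, every solution lies on one branch. Let $u_1,u_2$ lie on the same branch, and put $w=u_1-u_2$. With a common sign,

$$\Delta u_i=\pm\sqrt{2f+|D^2u_i|^2}.$$

Since $f>0$, this implies $|\Delta w|<|D^2w|$ a.e. on $\{D^2w\ne0\}$. But the Miranda–Talenti inequality $\int_\Omega|D^2w|^2\le\int_\Omega|\Delta w|^2$ holds for $w\in H^2\cap H_0^1$ on every bounded convex domain [11]. Hence $D^2w=0$, and so $w=0$. ■

Under these hypotheses, the restricted problems with data $g$ and $-g$ account, up to sign, for all exact $H^2$ solutions of the unrestricted problem.

For regularity we need three known results on smooth solutions of $\sigma_2(D^2v)=1$ with $\Delta v>0$.

- On a ball, every smooth boundary datum is attained by such a solution, smooth up to the boundary [1].
- $\|\nabla v\|_{L^\infty(B_{R/2})}\le C(n)R^{-1}\|v\|_{L^\infty(B_R)}$ [15].
- $\|D^2v\|_{L^\infty(B_{1/2})}\le C(n,\|v\|_{L^\infty(B_2)})$ [6, Theorem 1.1].

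The third was known earlier for $n\le4$ (see [10]). For $n\ge5$ we rely on the preprint [6].

**Corollary 4.2** *If $u\in H^2_{\rm loc}(\Omega)$ and $\sigma_2(D^2u)=1$ a.e., then $u\in C^\infty(\Omega)$.*

**Proof:** By Theorem 2.7 we may assume $\Delta u>0$ a.e. We work again in $B$. The cone $\{A:\operatorname{tr}A\ge|A|\}$ is convex, so the mollifications $u_j$ of $u$ are 2-convex. Also $q(D^2u_j)\to2$ in $L^1(B)$. Let $v_j$ be the smooth solution on the positive branch with $v_j=u_j$ on $\partial B$.

For $A,A'$ in this cone, the Cauchy–Schwarz inequality gives $\operatorname{tr}A\operatorname{tr}A'\ge\sqrt{q(A)q(A')}+|A||A'|$. Hence

$$q(A-A')\le\left(\sqrt{q(A)}-\sqrt{q(A')}\right)^2\le|q(A)-q(A')| .$$

By (2.1), $\|\nabla(u_j-v_j)\|^2\le\int|q(D^2u_j)-2|\to0$. Thus $v_j\to u$ in $L^2(B)$.

Let $y$ maximize $(1-|x|)^{n/2}|v_j(x)|$, and put $R=(1-|y|)/2$. Then $|v_j|\le2^{n/2}|v_j(y)|$ on $B_R(y)$. By the gradient estimate, $|v_j|\ge|v_j(y)|/2$ on $B_{c(n)R}(y)$. It follows that

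$$(1-|x|)^{n/2}|v_j(x)|\le C(n)\|v_j\|\quad\text{in }B.$$

The $v_j$ are therefore locally uniformly bounded, and so are their Hessians, by the third result. On bounded sets of Hessians, the equation $\Delta v-\sqrt{2+|D^2v|^2}=0$ is concave and uniformly elliptic. The Evans–Krylov and Schauder estimates [12] now bound all derivatives of $v_j$ locally. Hence $u$ is smooth. ■

**Comment:** We have not treated $W^{2,p}$ solutions with $p<2$. When (A) and (B) both fail, Theorem 3.1 gives only the barrier property of $\Sigma_u$, and we do not prove that this set is regular or has measure zero.
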